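\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\taken}{\mathrm{T}}
\newcommand{\notaken}{\mathrm{NT}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\WT}{\mathrm{WT}}
\newcommand{\WN}{\mathrm{WN}}
\newcommand{\trans}{\mathbf{P}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{A Short Proof of Differential Privacy for Enhanced Probabilistic
Saturating Counters Primed to a Strong State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Branch predictors store the history of a branch in saturating counters, from
which a Prime+Probe attacker can read the direction taken by a victim.
Chi et al.\ proposed an enhanced probabilistic saturating counter (PSC) with
a defense parameter $p\in(0,1)$. Their main theorem states that, if the victim
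finds the counter in the strongly taken state, then the output of the attack
satisfies pure differential privacy (DP) with
$\epsilon=\lvert\ln\frac{p}{1-p}\rvert$.
However, their proof relies on path counting and on recurrences for the output
distributions.
In this paper, we prove the theorem in a few lines, for every counter width
and update probability, without computing these distributions: the victim's
step begins with a randomized response, and nothing after it reads the secret.
We then show that the bound is exact when the update probability is positive
and the attacker has enough probes, and that the assumption on the primed
state cannot be dropped.
\end{abstract}

\section{Introduction}

Processors rely on branch prediction to keep their pipelines full, and most
predictors are built from small automata called Saturating Counters (SCs).
A counter shared by two processes is a side
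channel~\cite{branchscope,zhao}. In a Prime+Probe attack, the adversary drives
the counter to a known state, lets the victim execute one branch, and recovers
the direction of that branch by counting its own subsequent mispredictions.
Probabilistic Saturating Counters (PSCs)~\cite{zhao} blur this count by
performing each update only with probability~$m$.

Chi et al.~\cite{chi} observed that some counts still reveal the direction
with certainty, and proposed an \emph{enhanced} PSC whose two strong states
carry a further parameter $p\in(0,1)$. Their main theorem concerns a counter
that is in the strongly taken state when the victim runs. It states that the
attack then satisfies $(\lvert\ln\frac{p}{1-p}\rvert,0)$-Differential Privacy
(DP), both for 2-bit counters~\cite[Thm.~1]{chi} and for $k$-bit
counters~\cite[Thm.~2]{chi}. The proof~\cite[Appendix~C]{chi} splits the paths
of the counter according to the state reached by the victim, brings in a
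binomial expression for crossing the weak states, and derives two linked
recurrences for the output distributions, from which the bound is read off.

In this paper, we replace this calculation by one observation. In a strong
state, the enhanced PSC behaves as if it first flipped its input with
probability~$p$ and then made an ordinary PSC update. The attack therefore has
the form
\[
  \text{secret}
  \xrightarrow{\ \text{flip with probability } p\ }
  \text{noisy bit}
  \xrightarrow{\ \text{update, then probe}\ }
  \text{output}.
\]
The first arrow is Warner's randomized response~\cite{warner}. The second
arrow, which contains all of the counter's dynamics, does not read the secret,
so there is no need to analyze it.

Our contributions are:
(i)~a short, self-contained proof of the theorem of Chi et al.\ for all $k$,
$m$, and $p$ (Thm.~\ref{thm:main});
(ii)~its converse, for $m>0$ and enough probes, and as a consequence the
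optimal choice of $p$ for every width under independent, identically
distributed branches (Props.~\ref{prop:exact} and~\ref{prop:optimal}); and
(iii)~a proof that the assumption on the primed state, which we share
with~\cite{chi}, cannot be dropped (Prop.~\ref{prop:priming}).
Items (ii) and~(iii) are complements and are not used in~(i).

\paragraph{Related work.}
Evtyushkin et al.~\cite{branchscope} demonstrated side-channel attacks on
directional branch predictors. Zhao et al.~\cite{zhao} introduced PSCs as a
defense and evaluated them experimentally. Closest to our work is~\cite{chi},
to which the enhanced counter, the attack model, and the theorem as stated
here are due, and whose proof also starts at the victim's step. We know of no
other proof. (DP for saturating counters is also the subject of an earlier
preprint~\cite{liu}, which we were unable to consult.)

Differential privacy~\cite{dwork}, the privacy of randomized response, and the
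closure of DP under post-processing are classical~\cite{dworkroth}. Kairouz et
al.~\cite{kov15,kov16} showed that every pure DP mechanism on one bit is a
post-processing of randomized response. Chi et al.~\cite[Sect.~4.3]{chi}
themselves apply post-processing to a competing design, which flips the input
of a deterministic SC in \emph{every} state. We add only that the same
argument covers their own design, because the secret is read once, in a state
where the flip is present. The proof below spells this out and relies on none
of these results.

\section{Preliminaries}
\label{sec:preliminaries}

In this section, we recall the setting of~\cite{chi}. Branch directions and
predictions range over $\{\taken,\notaken\}$, for taken and not taken.

\subsection{Saturating counters and Moore machines}

A \emph{probabilistic Moore machine} has a finite set of states, each labeled
with a prediction. In state $s$ and on input $b$, it issues the prediction of
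$s$ and then moves to $s'$ with probability $\trans(s,b,s')$, using fresh
randomness. The step is a \emph{misprediction} if the prediction differs
from~$b$.

Let $k\geq2$ and $n=2^{k-1}$. A $k$-bit counter has the states
$\ST,\WT_1,\dots,\WT_{n-1}$, which predict $\taken$, and
$\SN,\WN_1,\dots,\WN_{n-1}$, which predict $\notaken$. The states $\ST$
(strongly taken) and $\SN$ (strongly not taken) are \emph{strong}, and the
others are \emph{weak}. We use the aliases $\WT_0=\WN_n=\ST$ and
$\WN_0=\WT_n=\SN$.

\subsection{Prime+Probe attacks on branch predictors}

Given a probe limit $L\in\mathbb{N}\cup\{\infty\}$, the attack proceeds as
follows.
\begin{itemize}
\item Phase~1: the counter is primed to the state $\ST$.
\item Phase~2: the victim supplies one secret input
  $v\in\{\taken,\notaken\}$.
\item Phase~3: the attacker supplies $\notaken$ until it has seen a correct
  prediction or $L+1$ mispredictions. The output $\out$ is the number of
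  mispredictions in this phase.
\end{itemize}
A finite $L$ gives the probing loop of~\cite[Alg.~1]{chi}, and $L=\infty$
gives the unbounded count of~\cite[Appendix~C]{chi}. That Phase~2 starts in
$\ST$ is the standing assumption of~\cite{chi}: it is introduced after Def.~4
there and is built into the formal definition of the output in its Appendix~C.
We return to it in Sect.~\ref{ssec:priming}.

\subsection{Differential privacy}

The data to be protected is the single bit $v$.

\begin{definition}[{\cite[Def.~4]{chi}}]
\label{def:dp}
Let $\epsilon,\delta\geq0$. A counter is
\emph{$(\epsilon,\delta)$-differentially private} if, for every output $c$,
\begin{align*}
  \Pr[\out=c\mid v=\taken]
    &\leq e^{\epsilon}\Pr[\out=c\mid v=\notaken]+\delta,\\
  \Pr[\out=c\mid v=\notaken]
    &\leq e^{\epsilon}\Pr[\out=c\mid v=\taken]+\delta.
\end{align*}
\end{definition}
The case $\delta=0$ is called \emph{pure} DP.

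\section{Security Analysis of Enhanced PSCs}
\label{sec:security}

In this section, we first define the enhanced PSC and then prove its privacy.

\subsection{The enhanced PSC model}

\begin{definition}[{\cite[Figs.~4 and~7]{chi}}]
\label{def:psc}
The \emph{enhanced $k$-bit PSC} with update probability $m\in[0,1]$ and
defense parameter $p\in(0,1)$ has the transitions
\begin{align*}
  \trans(\ST,\taken,\WT_1)&=mp, &
  \trans(\ST,\notaken,\WT_1)&=m(1-p),\\
  \trans(\SN,\notaken,\WN_1)&=mp, &
  \trans(\SN,\taken,\WN_1)&=m(1-p),\\
  \trans(\WT_i,\taken,\WT_{i-1})&=m, &
  \trans(\WT_i,\notaken,\WT_{i+1})&=m,\\
  \trans(\WN_i,\notaken,\WN_{i-1})&=m, &
  \trans(\WN_i,\taken,\WN_{i+1})&=m,
\end{align*}
for $1\leq i<n$. With the remaining probability, the state is unchanged.
\end{definition}
Only the first line of transitions enters the privacy proof.

\subsection{Differential privacy analysis}

The following is Thm.~2 of~\cite{chi}, and the case $k=2$ is their Thm.~1.

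\begin{theorem}
\label{thm:main}
Let $k\geq2$, $m\in[0,1]$, and $p\in(0,1)$. For every probe limit, the
enhanced $k$-bit PSC primed to $\ST$ is $(\epsilon,0)$-differentially private,
where $\epsilon=\ln\frac{p}{1-p}$ if $p\geq\frac12$ and
$\epsilon=\ln\frac{1-p}{p}$ otherwise.
\end{theorem}

\begin{proof}
Generate the victim's transition in two stages. First, let $w$ be $v$ flipped
with probability $p$. Second, if $w=\notaken$, move to $\WT_1$ with
probability~$m$; in all other cases stay in $\ST$. The counter thus moves with
probability $mp$ if $v=\taken$ and $m(1-p)$ if $v=\notaken$, as
Def.~\ref{def:psc} requires.

Neither the second stage nor Phase~3 reads $v$. Hence, for any output $c$, the
numbers $\alpha=\Pr[\out=c\mid w=\taken]$ and
$\beta=\Pr[\out=c\mid w=\notaken]$ are the same for both values of $v$, and
\begin{align*}
  \Pr[\out=c\mid v=\taken]&=(1-p)\,\alpha+p\,\beta,\\
  \Pr[\out=c\mid v=\notaken]&=p\,\alpha+(1-p)\,\beta.
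\end{align*}
By the choice of $\epsilon$, we have $p\leq e^{\epsilon}(1-p)$ and
$1-p\leq e^{\epsilon}p$. So each line is, term by term, at most $e^{\epsilon}$
times the other.
\qed
\end{proof}

The proof explains why the privacy level involves neither $m$, $k$, nor $L$:
they affect only $\alpha$ and $\beta$, whose values are never needed. For the
same reason, the event $\out=c$ may be replaced by any event determined by the
later states and inputs. The bound thus holds even for an attacker who reads
the state of the counter and chooses its probes adaptively, provided that $v$
enters the run only through the victim's one step from $\ST$.

\section{Parameter Synthesis and Limits of the Guarantee}
\label{sec:synthesis}

In this section, we show that the bound in Thm.~\ref{thm:main} is exact, use
this to select~$p$, and examine the assumption on Phase~1. We use one
structural fact: from $\ST$, the counter can reach a state predicting
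$\notaken$ only along the chain $\WT_0,\WT_1,\dots,\WT_n=\SN$, and it advances
by at most one position per step.

\subsection{Privacy-utility trade-off}

\begin{proposition}
\label{prop:exact}
Let $m>0$, $L\geq n-1$, and $\epsilon\geq0$. The enhanced $k$-bit PSC primed
to $\ST$ is $(\epsilon,0)$-differentially private if and only if
$\frac{1}{1+e^{\epsilon}}\leq p\leq\frac{e^{\epsilon}}{1+e^{\epsilon}}$.
\end{proposition}

\begin{proof}
The condition is equivalent to $\epsilon\geq\lvert\ln\frac{p}{1-p}\rvert$, so
it is sufficient by Thm.~\ref{thm:main}. Conversely, $\out=n-1$ holds exactly
when the victim's step and the first $n-1$ probes all advance the counter.
This has probability $p\,m^{n}$ if $v=\taken$ and $(1-p)\,m^{n}$ if
$v=\notaken$. Def.~\ref{def:dp} therefore forces
$\epsilon\geq\lvert\ln\frac{p}{1-p}\rvert$.
\qed
\end{proof}

As in~\cite{chi}, we measure utility on independent inputs, each equal to
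$\taken$ with probability $t\in(0,1)$. The \emph{stationary misprediction
rate} $r$ is the probability of a misprediction when the state is drawn from
the stationary distribution of the resulting Markov chain. The next statement
appears for 2-bit counters as~\cite[Prop.~1]{chi}.

\begin{proposition}
\label{prop:optimal}
Let $k\geq2$, $m>0$, $L\geq n-1$, $t\in(0,1)$, and $\epsilon>0$. Among all $p$
for which the enhanced $k$-bit PSC primed to $\ST$ is
$(\epsilon,0)$-differentially private, $p^{*}=\frac{1}{1+e^{\epsilon}}$
minimizes $r$.
\end{proposition}

\begin{proof}
By Prop.~\ref{prop:exact}, $p^{*}$ is the smallest admissible value, and $r$
is nondecreasing in $p$ by the calculation in Appendix~\ref{app:rate}.
\qed
\end{proof}

\subsection{The role of the primed state}
\label{ssec:priming}

An input $\taken$ can move the enhanced PSC out of $\ST$. A run of taken
branches, as used for priming in~\cite[Alg.~1]{chi}, therefore need not end in
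$\ST$. Without the assumption that it does, the conclusion of
Thm.~\ref{thm:main} is false.

\begin{proposition}
\label{prop:priming}
Let $m>0$ and $L\geq n-2$. Suppose that Phase~1 instead supplies $N\geq1$
inputs $\taken$ to an enhanced $k$-bit PSC started in $\ST$. Then the counter
is not $(\epsilon,0)$-differentially private for any finite $\epsilon$.
\end{proposition}

\begin{proof}
Inputs $\taken$ keep the counter in $\{\ST,\WT_1\}$. Hence $v=\taken$ implies
$\out\geq n-1$. On the other hand, Phase~1 ends in $\WT_1$ with probability at
least $(1-mp)^{N-1}mp>0$. From there, if $v=\notaken$, the victim's step and
the first $n-2$ probes all advance the counter with probability $m^{n-1}>0$,
and then $\out=n-2$. This output is thus possible for one value of $v$ and
impossible for the other.
\qed
\end{proof}

\section{Conclusion}

We proved the pure DP guarantee of Chi et al.\ for enhanced PSCs primed to
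$\ST$ by recognizing a randomized response inside the victim's transition. The
argument treats all widths and update probabilities at once and needs no
analysis of the probing phase. For $m>0$ and enough probes, one output shows
that the bound is exact, and another shows that it fails when priming by taken
branches may leave the counter in a weak state. We have not addressed repeated
executions of the victim or complete branch predictors.

\appendix

\section{Monotonicity of the Stationary Misprediction Rate}
\label{app:rate}

We show that $r$ is nondecreasing in $p$, which is needed only for
Prop.~\ref{prop:optimal}. The argument adapts the rescaling by which Chi et
al.\ remove the dependence on $m$~\cite[Thm.~3]{chi}.

Fix $m>0$ and $t\in(0,1)$, and put $\ell=pt+(1-p)(1-t)\in(0,1)$. In one step,
the chain leaves $\ST$ with probability $m\ell$, leaves $\SN$ with probability
$m(1-\ell)$, and leaves each weak state with probability $m$. Let $D$ be the
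diagonal matrix of these probabilities, and let $J$ be the transition matrix
conditioned on leaving the current state. The transition matrix $M$ of the
chain then satisfies $M-I=D(J-I)$.

Each strong state has only one successor other than itself, so $J$ does not
depend on $p$. It is irreducible, since every edge of the cycle
$\ST,\WT_1,\dots,\SN,\WN_1,\dots,\ST$ has positive probability. Let $\nu$ be
its unique stationary distribution. Then $\mu M=\mu$ holds if and only if
$\mu D$ is a multiple of $\nu$. The stationary distribution of $M$ is
therefore unique and proportional to the weights
\[
  \frac{\nu(\ST)}{\ell}\ \text{ on }\ST,\qquad
  \frac{\nu(\SN)}{1-\ell}\ \text{ on }\SN,\qquad
  \nu(s)\ \text{ on each weak state }s.
\]
As $\ell$ grows, the weight of $\ST$ falls and that of $\SN$ rises. Hence the
stationary probability $x$ of predicting $\notaken$ is increasing in $\ell$.
Finally,
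\[
  \ell=(1-t)+(2t-1)\,p
  \qquad\text{and}\qquad
  r=(1-t)+(2t-1)\,x.
\]
The two slopes are equal, so $r$ is nondecreasing in $p$ whatever the sign of
$2t-1$.

\end{document}
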